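# Quasi-Polynomially Many Latent Variables Let Viterbi Decoding Approximate Marginalization on Chains and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic latent variable model sums over latent assignments, while the latent perceptron keeps only the best one. We show that the maximum can simulate the sum at quasi-polynomial cost. For any model with $k$ latent variables per label, on chains or binary trees of at most $m$ nodes, we construct a random latent perceptron with the same observation features and $\exp(O(\log^8(km/\varepsilon)))$ latent variables per label. For each input and structure, with probability at least $1-\varepsilon$, its Viterbi score is within $\varepsilon$ of the log-marginal score plus one Gumbel noise term. Consequently, when labels are drawn from the probabilistic model, a latent perceptron of quasi-polynomial size comes within any fixed constant of the Bayes accuracy. This holds for exact match in parsing and labeling, and for token accuracy in labeling. In contrast, agreement on every confidently labeled input can require exponentially many latent variables. The results concern the existence of good weights, not the convergence of training.

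## 1 Introduction

The labels used in tagging and parsing are often too coarse to carry the dependencies in the data. Discriminative probabilistic latent variable models (DPLVMs) split each label into several latent variables, and score a structure by summing over its latent assignments [Morency et al., 2007; Petrov and Klein, 2008]. The sum makes training expensive, and finding the most probable structure becomes NP-hard [Matsuzaki et al., 2005; Sun, 2014].

Sun et al. [2009] replaced the sum by a maximum. Their latent perceptron needs only Viterbi decoding, and in their experiments it was about as accurate as a DPLVM, including on data from hidden Markov models (HMMs). Latent structural SVMs use the same prediction rule [Yu and Joachims, 2009].

However, the mistake bounds of Sun et al. do not compare the two kinds of model, and there are reasons to expect a loss. A labeling may be probable because of exponentially many latent paths, none of which scores well alone. Ping et al. [2014] found that marginalization can be much more accurate when the latent variables are uncertain. This raises a basic question: how many latent variables does the maximum need in order to do the work of the sum?

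On the other hand, a maximum is known to represent a sum once every assignment receives independent Gumbel noise [Papandreou and Yuille, 2011]. On a chain of length $m$, the direct implementation needs about $k^m$ states. Hazan and Jaakkola [2012] and Hazan et al. [2013] use local noise and average it over copies of the variables. Their guarantees use a number of copies that grows at least polynomially with $m$, so a state holding all copies at one position again takes exponentially many values. We know of no earlier quasi-polynomial bound, even for chains.

In this paper we prove that $\exp(O(\log^8(km/\varepsilon)))$ latent variables suffice to simulate the sum, up to one Gumbel term, with error and failure probability $\varepsilon$ on each input and structure. The bound does not depend on the size of the weights or the number of features, and it needs no mixing assumption. It also covers latent variable grammars, where the tree is part of the output. On data labeled by a DPLVM, it gives latent perceptrons within $\varepsilon$ of the Bayes exact-match accuracy, with $\exp(O(\varepsilon^{-2}\log^9(km/\varepsilon)))$ latent variables per label. We also prove that some probability of failure is necessary.

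## 2 Problem Definition and Background

A *structure* $y$ is an ordered rooted tree with at most $m$ nodes, each having at most two children and a label from a finite set $Y$. Every input $x$ has a finite set of candidate structures. In parsing, these are binarized parse trees. In sequential labeling, they are all labelings of a path with one node per token.

A latent assignment $h$ gives each node a value in $\{1,\dots,k\}$. A latent variable is a pair of a label and a value, so different labels have disjoint latent variables. Write $[v]$ for a node $v$ together with its children. The local score of an assignment $a$ to $[v]$ is

$$\theta_v(a)=\Theta_{y_{[v]},\,a}\cdot\phi(x,y,v). \tag{1}$$

Here $\phi$ is a finite vector of indicator features, including a constant and an indicator of the root. In labeling, $\phi$ depends only on $x$ and the position $v$. In parsing, it may also depend on the spans of $[v]$.

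A DPLVM defines

$$Z(y|x)=\sum_h\exp\sum_v\theta_v(h_{[v]}),\qquad P(y|x)=\frac{Z(y|x)}{\sum_{y'}Z(y'|x)}. \tag{2}$$

The posterior of a discrete HMM with positive parameters is a special case. A *latent perceptron* with $K$ latent variables per label has local scores $\theta'_v$ of the form (1), with its own weights and **the same $\phi$**. It predicts a maximizer of

$$F(y|x)=\max_\sigma\sum_v\theta'_v(\sigma_{[v]}),\qquad \sigma_v\in\{1,\dots,K\}. \tag{3}$$

Throughout, $k,m\ge2$, $0<\varepsilon<1/2$ and $L=\log(km/\varepsilon)$. The letter $C$ denotes sufficiently large absolute constants. The letter $\mathcal E$, with or without indices, denotes a standard exponential variable, so $-\log\mathcal E$ is standard Gumbel and $\mathbb E\,\mathcal E^{-a}=\Gamma(1-a)$ for $a<1$.

## 3 Replacing the Sum by a Maximum

Our new weights will be an affine function of the old ones.

**Definition 1.** A *refinement* from $k$ to $K$ values replaces the local scores by

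$$\theta'_v(\sigma_{[v]})=b(\sigma_{[v]})+\sum_a\mu(a\mid\sigma_{[v]})\,\theta_v(a). \tag{4}$$

Each $\mu(\cdot\mid\sigma_{[v]})$ is a probability vector. The bias $b\in\mathbb R\cup\{-\infty\}$ may also depend on whether $v$ is the root. A refinement further has a *decoding map* from $\{1,\dots,K\}$ to $\{1,\dots,k\}$.

Refining a DPLVM gives a latent perceptron. Since its finite scores are bounded, we may at the end replace $-\infty$ by a weight so negative that every assignment using it scores at least 1 below every assignment that does not.

The difficulty is the following. For independent $\mathcal E_u$, the variable $\max_u w_u/\mathcal E_u$ has the law of $\|w\|_1/\mathcal E$. This noise has infinite mean, so the operation cannot simply be nested. A geometric mean of several copies has a lighter tail. But copying at each of $\log m$ levels of recursion leaves a power of $m$ copies to be stored in one state.

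We use a single copy to compute $\|w\|_\beta$, where $\beta$ is slightly above 1. A second, expensive estimator supplies the small part of $\|w\|_1$ that is missing. It attains the maximum so rarely that the best assignment contains few copies at every node.

We use several known tools. The Poisson representation of maxima is due to de Haan [1984]; see also Maddison et al. [2014]. Nested Poisson processes with graded exponents come from Ruelle [1987]. The idea that the winning index has a short description appears in Li and El Gamal [2018]. Our expensive estimator resembles priority sampling [Duffield et al., 2007], and we balance trees as in Brent [1974].

### 3.1 Constructing the Refinement

Fix a tree and real local scores $\theta_v$. Let $Z$ be the sum in (2), and let $T_v$ be the subtree at $v$.

**Clusters.** A cluster is a set $S=T_{v_0}$ or $S=T_{v_0}\setminus T_{v_1}$, where the *hole* $v_1$ is a proper descendant of the *top* $v_0$. Its *pivot* is the deepest $v\in S$ with $|T_v\cap S|>|S|/2$, chosen among the ancestors of the hole if there is one. Its *subclusters* are the at most three components of $S\setminus\{v\}$.

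We start with the whole tree and recurse. Each node is then the pivot of exactly one cluster. A subcluster has at most half the size of $S$, unless $S$ has a hole and the subcluster does not. Sizes therefore halve every two steps, and all depths are below $D=\lceil2\log_2m\rceil+2$.

The *boundary* of a cluster consists of its top and its hole, except that the whole tree has empty boundary. Its *free nodes* are the nodes of $\{v_0\}\cup[v]$ outside the boundary. Each node is free in exactly one cluster, and it belongs to that cluster.

Let $Z_S(s)$ be the partition function of the scores of the nodes in $S$, with the boundary fixed to $s$. Then

$$Z_S(s)=\sum_u e^{\theta_v(s,u)}\prod_{S'}Z_{S'}(s,u). \tag{5}$$

Here $S'$ ranges over subclusters, and $u$ ranges over the $n_0\le k^4$ assignments to the free nodes. Each factor reads the relevant part of $(s,u)$.

**Trials.** Fix $1<\beta<\alpha$, and let $\nu=(\mathcal E_1\mathcal E_2\mathcal E_3)^{-1/\alpha}$ with independent factors. Given $w\in(0,\infty)^{n_0}$, a *term of type $u$* is a variable distributed as $w_u\nu$. A *monomial* is an expression $c\prod_jW_j^{e_j}$, with $c>0$ and $e$ a probability vector.

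A *trial* draws, without reference to $w$, a list of types and a finite set of monomials with distinct exponent vectors. It evaluates the monomials on independent terms of those types. Its value $V$ is the largest result.

**Lemma 1.** *Let $0<\eta<1/2$, let $r\ge C\log(n_0/\eta)$ be an integer, and suppose $\alpha\le1+1/r$. Put $\tau=(\alpha-\beta)/4$. There is a trial with two possible forms. A light trial has one term and one monomial. A heavy trial has at most $Cn_0/\eta$ terms and $\exp(Cr^2)$ monomials, each involving at most $6r$ terms. For every $w$, the quantities $z=(\mathbb EV^\beta)^{1/\beta}$ and $\rho=(V/z)^\beta$ satisfy*

1. $\big|\log z-\log\|w\|_1\big|\le\eta$;
2. $\mathbb E[\rho\,\mathbf 1_{\rm heavy}]\le Cr(\beta-1)+\eta$;
3. $\mathbb E\rho^{1+\tau}\le Cn_0^2\eta^{-2}\tau^{-3}$.

All proofs are given in the Appendix. For a small absolute constant $c>0$, set

$$\eta=c\Big(\frac{\varepsilon}{km}\Big)^2,\quad r=\lceil C\log(k^4/\eta)\rceil,\quad \delta_0=\frac{c}{Dr^2},\quad \beta_\ell=1+\delta_0\Big(1+\frac\ell D\Big). \tag{6}$$

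At depth $\ell$ we use Lemma 1 with $\beta=\beta_\ell$ and $\alpha=\beta_{\ell+1}$, so $\tau=\delta_0/(4D)$. As $c\to0$, the product $\eta Dr$ tends to zero uniformly in $k,m,\varepsilon$. We can therefore fix $c$ so that the lemma applies, $\eta\le(\varepsilon/(8m))^2$, and the bound in part 2 is at most

$$p=1/(60Dr). \tag{7}$$

**Gates.** A *gate* for $(S,s)$ has independent trials with values $V_1,V_2,\dots$, and an independent unit-rate Poisson process $t_1<t_2<\cdots$. Its value is

$$X=\max_{i\ge1}V_i\,t_i^{-1/\beta}. \tag{8}$$

Each term of type $u$ owns a fresh gate for each subcluster, with boundary given by $(s,u)$. The term's value is $e^{\theta_v(s,u)}$ times the values of these gates. If there are fewer than three subclusters, we pad the product to three factors with independent copies of $\mathcal E^{-1/\alpha}$. Each trial also has an independent uniform variable. For any monomial, this variable *marks* one term, choosing each with probability equal to its exponent.

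The *address* of a node is the interval of preorder numbers of its subtree. The *description* of a cluster lists the addresses of its top, hole, pivot and pivot's children. We name a gate by the descriptions, trial indices and term positions on the route to it from the top gate, ending with its own description. All random choices are drawn independently for all possible names, before the tree or the scores are given.

**Certificates.** A *certificate* chooses a trial of the top gate and one of that trial's monomials. It then does the same, recursively, at every gate owned by a term with positive exponent. Its value is obtained by using these choices in place of the maxima. Following the marked terms selects one gate and one assignment $u$ for each cluster. Thus a certificate also determines a *marked assignment* $h$.

**Definition 2.** The *view* of a certificate at a node is its restriction to the gates whose clusters contain that node. A view is *small* if it has fewer than $J=\lceil\log(8m/\varepsilon)\rceil$ heavy trials and all its trial indices are at most $M=B^4$, where $B=\lceil\exp(CL/\tau)\rceil$. A certificate is *small* if all its views are small.

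The new latent variables will record small views.

### 3.2 Approximation Analysis

The *record* of a gate consists of the following data from its winning trial: the value $\rho$, whether the trial is heavy, the types and exponents in the winning monomial, and the marked term. The *tilted law* of a trial is its original law reweighted by $\rho$.

**Lemma 2.** *A gate for $(S,s)$ has value $X=z_S(s)\mathcal E^{-1/\beta}$, where $z_S(s)$ is deterministic and $|\log z_S(s)-\log Z_S(s)|\le\eta|S|$. Almost surely, there is a unique optimal certificate. If its records are revealed with parents before children, each record has the tilted law for its own $(S,s)$, conditionally on those already revealed.*

**Lemma 3.** *There is a refinement with $\log K=O(L^8)$, determined by the random choices alone, whose finite-score assignments correspond to the small certificates. Each such assignment scores the logarithm of its certificate's value, and decodes to the marked assignment.*

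**Lemma 4.** *The optimal certificate is small with probability at least $1-\varepsilon/2$.*

These lemmas give our main result.

**Theorem 1.** *There are $K\le\exp(CL^8)$, $\beta\in(1,2)$, and a random refinement from $k$ to $K$ values, whose law depends only on $k,m,\varepsilon$, with the following properties. Fix any tree with at most $m$ nodes and at most two children per node, and any real local scores. Let $Z$ be the partition function and $F$ the maximum refined score.*

*(a) There is a standard Gumbel variable $G$ such that*

$$F\le\log Z+G/\beta+\varepsilon\quad\text{almost surely},$$
$$F\ge\log Z+G/\beta-\varepsilon\quad\text{with probability at least }1-\varepsilon.$$

*(b) The refinement can be coupled with an exact sample $h$ from $Z^{-1}\exp\sum_v\theta_v(h_{[v]})$ so that, with probability at least $1-\varepsilon$, every maximizing assignment decodes to $h$.*

Because the upper bound in (a) holds almost surely, we can control exponentially many competing structures at once, even when their trees differ.

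**Theorem 2.** *For every DPLVM and $0<\Delta\le1$, there is a random latent perceptron with*

$$\log K=O\!\left(\Delta^{-2}\log^9\frac{km}{\varepsilon\Delta}\right)$$

*such that the following holds for each input $x$ and each most probable structure $y^*$. With probability at least $1-\varepsilon$,*

$$F(y^*|x)\ge F(y|x)+\Delta/8\quad\text{for all }y\text{ with }P(y|x)\le P(y^*|x)-\Delta.$$

Sun et al. [2009, Section 4] use a relaxed notion of separation: the best correct latent assignment must beat every incorrect one. They observed that latent variables make many more examples separable in this sense. Taking $\varepsilon=1/(3d)$ in Theorem 2 and applying a union bound gives a general condition for this.

**Corollary 1.** *Suppose that, on each of $d$ training examples, a DPLVM gives the gold structure a probability at least $\Delta$ above that of every other candidate. Then a latent perceptron with $\log K=O(\Delta^{-2}\log^9(kmd/\Delta))$ separates the training set in the relaxed sense.*

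## 4 A Lower Bound on Synthetic Data

Theorem 2 allows failure on a small fraction of inputs, and Corollary 1 depends on the number of examples. A synthetic labeling task shows that neither allowance can be removed.

Let $m=2n$. An input is two strings $x',x''\in\{0,1\}^n$ written one after the other. Each token consists of a position and its bit, and $\phi$ indicates the current token. The labels are $y\in\{0,1\}$, and a latent value is a pair $(i,a)\in\{1,\dots,n\}\times\{0,1\}$, so $k=m$. The DPLVM charges a large penalty in three cases:

- two neighbors differ in label or latent value;
- the node at position $i$ holds $(i,a)$, and its bit differs from $a$;
- the node at position $n+i$ holds $(i,a)$ and label $y$, and its bit differs from $a\oplus y$.

There is exactly one unpenalized path for each $i$, and its label is $x'_i\oplus x''_i$. We fix the penalty so that, on every input, penalized paths have total probability at most $0.01$.

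**Theorem 3.** *Suppose a latent perceptron ranks the most probable labeling of this DPLVM strictly first whenever that labeling has probability at least $0.9$. Then $K>\frac12e^{m/1600}$.*

The proof uses the rectangle method of communication complexity; see Papakonstantinou et al. [2014] for related bounds.

## 5 Accuracy on Parsing and Labeling Tasks

In this section the input $x$ has an arbitrary distribution, and the gold structure is drawn from $P(\cdot|x)$. The Bayes accuracy is the best expected accuracy of any predictor. Both results hold however ties are broken.

### 5.1 Exact Match in Parsing and Labeling

**Theorem 4.** *For every DPLVM and input distribution, there is a fixed latent perceptron with $\log K=O(\varepsilon^{-2}L^9)$ whose probability of predicting the entire structure correctly is within $\varepsilon$ of the Bayes accuracy.*

For a latent variable grammar, this predictor is ordinary Viterbi parsing with more finely split nonterminals. There is no conflict with the NP-hardness of exact decoding, since structures with nearly equal probabilities need not be distinguished.

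### 5.2 Token Accuracy in Sequential Labeling

On long sequences, every single labeling may be improbable. The Bayes rule for token accuracy then uses the marginals of the forward-backward algorithm. One Viterbi pass can match this rule too.

**Theorem 5.** *Consider a DPLVM for sequential labeling, and let $L'=\log(k|Y|m/\varepsilon)$.*

*(a) There is a random latent perceptron with $\log K=O(L'^8)$ whose prediction on each $x$ has a law within total variation distance $\varepsilon$ of $P(\cdot|x)$.*

*(b) For every input distribution, there is a fixed latent perceptron with $\log K=O(\varepsilon^{-2}L'^8)$ whose expected fraction of correct labels is within $\varepsilon$ of the Bayes accuracy.*

## 6 Conclusions

We showed that, on data labeled by a DPLVM and for any fixed loss of accuracy, a quasi-polynomial number of latent variables compensates for replacing marginalization by maximization. No new observation features are needed. The construction is far too large for practical use, and we have not shown that perceptron updates find its weights. It remains open whether polynomially many latent variables suffice, and whether Theorem 5 extends to constituent-level accuracy in parsing.

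## Appendix: Proofs

We first build the expensive estimator for noiseless inputs.

**Lemma 5.** *Let $n\ge2$, $0<\eta<1/2$, and let $r\ge C\log(n/\eta)$ be an integer. Let $\beta=1+\delta$ with $0<\delta\le1/r$. There are a number $A\in[1,1+Cr\delta]$ and a random function $g$, which is a maximum of at most $\exp(Cr^2)$ monomials in at most $2r$ variables each, such that for all $\xi\in(0,\infty)^n$,*

$$\big|\mathbb Eg(\xi)^\beta+\|\xi\|_\beta^\beta-A\|\xi\|_1^\beta\big|\le\eta\|\xi\|_1^\beta, \tag{9}$$

$$\big(\mathbb Eg(\xi)^{3\beta/2}\big)^{2/3}\le Cn\|\xi\|_1^\beta. \tag{10}$$

**Proof.** We may assume $r\ge6$. Take independent variables $\mathcal E_{ij}$ and $\omega_j$, where $\omega_j$ has density $(\beta/\delta)(1-t^\delta)$ on $(0,1)$. This density is at most $2\log(1/t)$. Define

$$R=3\prod_{i=1}^r\Big(\max_j\frac{\xi_j}{\mathcal E_{ij}}\Big)^{1/r},\qquad U=R^\beta\Big[r+\sum_{j=1}^n\Big(\sqrt{\frac{\xi_j}{\omega_jR}}-1\Big)_+\Big].$$

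By homogeneity, we carry out the analysis for $\|\xi\|_1=1$.

*The mean of $U$.* The variable $R$ has the law of $3(\mathcal E_1\cdots\mathcal E_r)^{-1/r}$, whatever $\xi$ is. Log-convexity of $\Gamma$ gives

$$1\le\mathbb ER^a=3^a\Gamma(1-a/r)^r\le10^a\qquad(0\le a\le3). \tag{11}$$

The AM–GM inequality and a Chernoff bound give $\Pr(R<1)\le2^re^{-3r/2}$.

For $0<\pi\le1$, direct integration gives

$$\mathbb E\big(\sqrt{\pi/\omega_j}-1\big)_+=\frac\beta\delta\Big(\pi-\frac{\pi^\beta}{\beta(2\beta-1)}\Big).$$

Put $\kappa=\delta(2\beta-1)$, and apply this with $\pi=\pi_j:=\xi_j/R$. On the event $R\ge1$,

$$\kappa\,\mathbb E[U\mid R]+\|\xi\|_\beta^\beta=H,\qquad H:=\kappa rR^\beta+\beta(2\beta-1)R^\delta. \tag{12}$$

Set $A=\mathbb EH$. This number does not depend on $\xi$, and (11) gives $1\le A\le1+Cr\delta$. Since $\mathbb E\omega_j^{-3/4}\le32$, (11) also shows that $\kappa U$ and $H$ have $L^{3/2}$ norms at most $Cn$.

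*Few summands are positive.* Given $R\ge1$, the summands in $U$ are positive independently, with probabilities

$$\Pr(\omega_j<\pi_j)=\pi_j\Big(1+\frac{1-\pi_j^\delta}{\delta}\Big)\le\pi_j\Big(1+\log\frac1{\pi_j}\Big).$$

The last function is increasing and concave on $(0,1]$, and $\sum_j\pi_j\le1$. The probabilities therefore sum to at most $1+\log n$. Let $\mathcal B$ be the event that $R<1$ or more than $r$ summands are positive. A Chernoff bound yields

$$\Pr(\mathcal B)\le2^re^{-3r/2}+en2^{-r}. \tag{13}$$

Keeping only the $r$ largest summands gives

$$U'=\max_{|I|\le r}\Big[(r-|I|)R^\beta+\sum_{j\in I}R^{\beta-1/2}(\xi_j/\omega_j)^{1/2}\Big].$$

We have $U'\le U$, with equality outside $\mathcal B$.

*Conversion to monomials.* Each bracket is a sum of $r$ positive quantities $f_1,\dots,f_r$. Put $\bar f=f/\|f\|_1$. Every probability vector $\mu$ satisfies

$$\prod_i(f_i/\mu_i)^{\mu_i}=\|f\|_1\,e^{-\mathrm{KL}(\mu\|\bar f)},$$

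where factors with $\mu_i=0$ are omitted. Round all coordinates of $\bar f$ except the largest down to multiples of $1/Q$, and give the remainder to the largest. Then $\mu_i\le(1+r^2/Q)\bar f_i$, so the divergence is at most $r^2/Q$.

Replace each bracket by the maximum of these products over all $\mu$ in the grid. The result $U''$ satisfies $(1-r^2/Q)U'\le U''\le U'$. Set $g=(\kappa U'')^{1/\beta}$. Expanding the maxima in $R$ expresses $g$ as a maximum of at most $(n+1)^r(Q+1)^rn^r$ monomials, each in at most $2r$ variables. Among monomials with equal exponent vectors, keep one with the largest coefficient.

Bound (10) follows from $g^\beta\le\kappa U$. By (12) and Hölder's inequality, the left side of (9) is at most $Cn(\Pr(\mathcal B)^{1/3}+r^2/Q)$. Take $Q=\lceil C'nr^2/\eta\rceil$ with $C'$ large. By (13) and the assumption on $r$, the error is then at most $\eta$. Finally, $\log n$ and $\log Q$ are $O(r)$, which bounds the number of monomials. ∎

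**Proof of Lemma 1.** Put $\delta=\beta-1$. Let $\bar\nu$ be the geometric mean of three independent copies of $\nu$. Then

$$\mathbb E\bar\nu\ge1,\qquad \mathbb E\bar\nu^2\le\Gamma(1/3)^9,\qquad \mathbb E\bar\nu^\beta\le\mathbb E\nu^\beta<\infty.$$

Let $N=\lceil C/\eta\rceil$ and $n=n_0N$. For each $u$ and $i\le N$, let $\xi_{u,i}$ be the geometric mean of three fresh terms of type $u$. Jensen's inequality and the variance of an independent sum give, for $1\le a\le2$,

$$1\le\frac{\mathbb E\|\xi\|_1^a}{(N\,\mathbb E\bar\nu\,\|w\|_1)^a}\le1+\eta/8. \tag{14}$$

Take $g$ and $A$ from Lemma 5 with error $\eta/8$, and put $\Lambda=A(N\,\mathbb E\bar\nu)^\beta$. The trial tosses a fair coin.

- In the heavy case, $V=(2/\Lambda)^{1/\beta}g(\xi)$.
- In the light case, it picks $u$ uniformly and takes one term $W$ of type $u$. It sets $V=c_1W$, where $c_1^\beta=2n_0N\,\mathbb E\bar\nu^\beta/(\Lambda\,\mathbb E\nu^\beta)\le2n_0$.

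The light case contributes $N\,\mathbb E\bar\nu^\beta\,\|w\|_\beta^\beta/\Lambda=\mathbb E\|\xi\|_\beta^\beta/\Lambda$ to $\mathbb EV^\beta$. Hence (9) and (14) give

$$1-\eta/8\le z^\beta/\|w\|_1^\beta\le(1+\eta/8)^2,$$

which proves part 1.

Since $\|w\|_\beta^\beta\ge n_0^{-\delta}\|w\|_1^\beta$, the light contribution is at least $n^{-\delta}\|w\|_1^\beta/A$. Thus

$$\mathbb E[\rho\,\mathbf 1_{\rm heavy}]\le1-n^{-\delta}A^{-1}e^{-\eta}\le\delta\log n+\log A+\eta,$$

which proves part 2.

For part 3, let $a=\beta(1+\tau)$. Then $a\le(\alpha+\beta)/2\le2$ and $1-a/\alpha\ge\tau$. Therefore $\mathbb E\nu^a=\Gamma(1-a/\alpha)^3\le\tau^{-3}$, and the light case contributes at most $Cn_0^2\tau^{-3}$ to $\mathbb E\rho^{1+\tau}$. By (10) and (14), the heavy case contributes at most $Cn^2$. ∎

**Proof of Lemma 2.** We induct on $|S|$. We also prove that the tree of records of a gate's optimal certificate is independent of the gate's value.

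By induction, a term of type $u$ has law $w_u\nu$, where

$$w_u=e^{\theta_v(s,u)}\prod_{S'}z_{S'}(s,u).$$

Let $z_S(s)$ be the number $z$ of Lemma 1. Its error bound follows from part 1 of that lemma and (5).

Regard each trial as including all the randomness beneath it. By the mapping theorem, the pairs $(t_i/V_i^\beta,\text{trial }i)$ form a Poisson process with intensity $dt\otimes V^\beta d\mathbb P$. The smallest first coordinate is $X^{-\beta}$. It is attained uniquely and is exponential with rate $z^\beta$. The corresponding trial is independent of it and has the tilted law. This gives the law of $X$ and its independence from the tree of records.

The terms have a joint density, so monomials with distinct exponent vectors almost surely do not tie. A monomial is strictly increasing in each term it uses. Hence the optimal certificate is unique.

Within a trial, condition on the trial's own random choices and on the values of its child gates. This determines $\rho$ and the trial's record. By induction, the children's trees of records are still independent, with their original laws. Reweighting by $\rho$ does not alter this conditional law. The statement about revealing records follows. ∎

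**Proof of Lemma 3.** The refined value of a node stores its address, the descriptions of the clusters containing it (outermost first), and a small view. The bias is $-\infty$ unless the stored data are well formed and pass these local tests.

1. The children's addresses partition, in order, the node's address with its first number removed. The root's address starts at 1.
2. The root's first description has the root as top and no hole. In each node's list, every later description has the top and hole of that subcluster of its predecessor which contains the node's number. Each pivot's number lies in its cluster, and the list stops exactly when that number is the node's own.
3. If a node lists a cluster containing a neighbor's number, the neighbor lists the same description at the same depth, and their views agree at that depth.
4. The last description in a node's list gives the addresses of that node and its children, and these satisfy the pivot rule.

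Membership, ancestry and cluster sizes can all be read from addresses, so the tests are local. Test 1 forces the true addresses.

Suppose some node of a true cluster $S$ lists its top and hole at the correct depth. Since $S$ is connected, test 3 makes all its nodes list the same description. By tests 2 and 4, that description has the true pivot. Test 2 then gives the correct top and hole of each subcluster. By induction from the root, all descriptions are correct.

Test 3 also makes all nodes of a cluster agree on the choices at its gates. The views therefore join into one small certificate. Conversely, the views of any small certificate pass the tests.

Give the top gate weight 1. Give a chosen term its gate's weight times its exponent, and pass this weight to each gate that the term owns. For every cluster, the weights of its chosen terms sum to 1. The log-value of the certificate is thus a sum over clusters. Each cluster contributes a convex combination of the scores $\theta_v(s,u)$ at its pivot, plus a constant formed from coefficients, arrival times and padding factors. The combination and the constant are determined by the data stored at the pivot, so this contribution has the form (4).

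A node is free in a cluster that contains it, so its stored data also determine its marked value. This defines the decoding map.

A small view has at most $1+6rJ$ gates at each depth, and hence at most $7DrJ$ gates in total. Each needs a trial index and a monomial. Since $D,r,J=O(L)$ and $\log M=O(LD^2r^2)=O(L^5)$,

$$\log K=O(D\log m)+O\big(DrJ(\log M+r^2)\big)=O(L^8).\qquad∎$$

**Proof of Lemma 4.** *Heavy trials.* Fix a node. Reveal the records in its view, with parents first, and stop at the $J$th heavy trial. At most $7DrJ$ records are revealed. By Lemma 2 and (7), each is heavy with conditional probability at most $p$. The probability of reaching $J$ heavy trials is at most

$$\binom{7DrJ}{J}p^J\le(7eDrp)^J\le e^{-J}.$$

The union over all nodes has probability at most $\varepsilon/8$.

*Large trial values.* The expected number of gates in the optimal certificate is at most $m(1+6rp)^D\le2m$. Under the tilted law, part 3 of Lemma 1 shows that $\rho>B$ has probability at most $B^{-\tau}\mathbb E\rho^{1+\tau}\le B^{-\tau}e^{O(L)}$. By the choice of $B$, all records in the optimal certificate have $\rho\le B$, except with probability $\varepsilon/8$.

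*Trial indices.* Call a gate reachable if all trial indices on the route to it are at most $M$. For the fixed tree, there are at most $(Ck^4M/\eta)^D$ reachable gates. Under the original law, each of them satisfies

$$\Pr\big((z/X)^\beta>B\big)=e^{-B},\qquad \Pr(t_M\le B^2)\le2^{-B^4}e^{B^2}\le e^{-B}.$$

The logarithm of the number of reachable gates is $O(\log^2B)$. Hence, except with probability $\varepsilon/8$, neither event occurs at any reachable gate.

Outside these exceptional events, consider a reachable gate of the optimal certificate, with winning index $i$. By (8),

$$t_i=\rho\,(z/X)^\beta\le B^2<t_M.$$

Thus $i<M$, and the gate's children are reachable. By induction from the top, all winning indices are below $M$. The total failure probability is at most $3\varepsilon/8$. ∎

**Proof of Theorem 1.** Use the refinement of Lemma 3, with $\beta=\beta_0$, and let $X$ be the value of the top gate. Then $F\le\log X$, with equality when the optimal certificate is small. By Lemma 2, $\log X=\log z+G/\beta$, where $|\log z-\log Z|\le\eta m\le\varepsilon$. Lemma 4 now gives (a).

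For (b), consider one gate and a set $I$ of types. Let $e_I$ be the total exponent of the terms with types in $I$ in a trial's winning monomial. Under the tilted law, the marked term has its type in $I$ with probability $q_I=\mathbb E[\rho\,e_I]$. Put $\pi_I=\sum_{u\in I}w_u/\|w\|_1$.

For $\lambda>0$, form $w'$ by multiplying the coordinates of $w$ in $I$ by $e^\lambda$. With the same noise, evaluating the old winning monomial gives $V(w')\ge V(w)e^{\lambda e_I}$. Jensen's inequality under the tilted law gives $z(w')\ge z(w)e^{\lambda q_I}$. By part 1 of Lemma 1 and Hoeffding's lemma,

$$\lambda q_I\le\log(1-\pi_I+\pi_Ie^\lambda)+2\eta\le\lambda\pi_I+\lambda^2/8+2\eta.$$

Taking $\lambda=4\sqrt\eta$ gives $q_I\le\pi_I+\sqrt\eta$ for every $I$. So the marked type is within total variation distance $\sqrt\eta$ of $w/\|w\|_1$.

Each $w_u$ is within a factor $e^{\pm\eta m}$ of its summand in (5). The marked type is therefore within $\sqrt\eta+2\eta m$ of the exact conditional law of $u$. Sampling recursively from the exact conditional laws gives an exact sample $h$. By Lemma 2, we can couple the two recursions cluster by cluster. They disagree with probability at most $m(\sqrt\eta+2\eta m)\le\varepsilon/2$. Lemmas 3 and 4 complete the proof. ∎

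**Proof of Theorem 2.** Let $q=\lceil128\Delta^{-2}\log(8/(\Delta\varepsilon))\rceil$ and $\varepsilon'=\varepsilon\Delta/(16q)$. Take $q$ independent refinements from Theorem 1 with parameter $\varepsilon'$. Use $q$-tuples of their values as latent values, and average their local scores. Then $F(y|x)$ is the average of the $q$ maxima, and $K$ has the stated size.

For each $y$, let $N_y$ be the centered average of the $q$ noise terms $G/\beta$ in Theorem 1(a). The power series of $\log\Gamma(1-t)$ gives $\log\mathbb Ee^{t(G-\mathbb EG)}\le2t^2$ for $|t|\le1/2$. Consequently,

$$\mathbb Ee^{\pm\lambda N_y}\le e^{2\lambda^2/q}\qquad\text{for }\lambda=\Delta q/16\ge1.$$

In particular, $\Pr(N_{y^*}<-\Delta/4)\le e^{-\Delta^2q/128}$.

Write $p_y=P(y|x)$ and $p^*=p_{y^*}$. Call $y$ bad if $p_y\le p^*-\Delta$. We may assume that a bad structure exists. Then $p^*\ge\Delta$, and every bad $y$ has $p_y/p^*\le e^{-\Delta}$. By Markov's inequality and a union bound, the probability that some bad $y$ satisfies $\log(p_y/p^*)+N_y>-\Delta/2$ is at most

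$$e^{\lambda\Delta/2+2\lambda^2/q}\sum_{y\text{ bad}}(p_y/p^*)^\lambda\le\frac e\Delta\,e^{-\lambda\Delta/2+2\lambda^2/q}=\frac e\Delta\,e^{-3\Delta^2q/128}.$$

No independence between different structures is used here. The upper bounds of Theorem 1(a) hold almost surely for all $y$, and the $q$ lower bounds for $y^*$ hold except with probability $q\varepsilon'$. The three failure probabilities sum to less than $\varepsilon$. Outside these events, every bad $y$ satisfies

$$F(y^*|x)-F(y|x)\ge\Delta/2-\Delta/4-2\varepsilon'\ge\Delta/8.\qquad∎$$

**Proof of Theorem 3.** Let $\sigma$ range over the $2K$ latent variables at position $n+1$. The best path through $\sigma$ has score $f_\sigma(x')+g_\sigma(x'')$, for some real functions $f_\sigma$ and $g_\sigma$. For uniform $x'$ and $x''$, define

$$\Psi(c)=\mathbb E\max_\sigma\big(f_\sigma(x')+c_\sigma\big)+\mathbb E\max_\sigma\big(g_\sigma(x'')-c_\sigma\big),\qquad c\in\mathbb R^{2K}.$$

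This function is convex and is unchanged by adding a constant to all coordinates. It is at least $\max c-\min c$ minus a constant, so it attains its minimum.

At a minimizer, zero is a subgradient. Thus ties in the two maxima can be broken at random so that their maximizing indices have the same law. Some $\sigma$ has probability at least $1/(2K)$ under this law. Hence there are sets $A',A''\subseteq\{0,1\}^n$, each of measure at least $1/(2K)$, such that $\sigma$ attains the first maximum on $A'$ and the second on $A''$. It follows that $\sigma$ lies on a best path for every input in $A'\times A''$.

By the bounded differences inequality [McDiarmid, 1989], two subsets of the cube with measure at least $\kappa$ are at Hamming distance at most $\sqrt{2n\log(1/\kappa)}$. Suppose $\log(2K)\le n/800$. Apply this fact to $A'$ and $A''$, and then to $A'$ and the set of bitwise negations of $A''$. We find one input in $A'\times A''$ whose halves differ in at most $n/20$ places, and another whose halves differ in at least $19n/20$ places.

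On the first input the all-zero labeling has probability above $0.9$. On the second, the all-one labeling does. By assumption, $\sigma$ must then carry both labels, which is impossible. ∎

**Proof of Theorem 4.** Apply Theorem 2 with gap $\varepsilon/2$ and failure probability $\varepsilon/2$. For each $x$, the expected loss of accuracy is at most $\varepsilon$, even under the worst choice among ties. Average over $x$, and fix an outcome of the random weights that does at least as well as this average. ∎

**Proof of Theorem 5.** Treat a label and its latent value as one variable with $k|Y|$ values, and apply Theorem 1 to the unlabeled path. Give each refined value the label of its decoding. Unused pairs of a label and a refined value receive bias $-\infty$. Theorem 1(b) proves (a).

For (b), take $q=\lceil16/\varepsilon^2\rceil$ independent refinements of this kind, each with parameter $\varepsilon/(2q)$. Form their product and add their scores. Label each $q$-tuple by a plurality vote of its components.

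Except with probability $\varepsilon/2$, every best path decodes to $q$ independent exact samples. At any position, the empirical label distribution of such samples has expected Euclidean distance at most $q^{-1/2}$ from the true marginal. Their plurality vote therefore loses at most $2q^{-1/2}\le\varepsilon/2$ in expected accuracy. Average over positions and inputs, and fix the weights as in the proof of Theorem 4. ∎
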